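\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dc}{\partial^{\circ}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\im}{im}

\title{A short proof of the KKT point embedding principle\\ for homogeneous neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the \textbf{KKT point embedding principle} of Zhang, Zhang and Luo: splitting a neuron or a convolutional channel of a homogeneous network carries Karush--Kuhn--Tucker (KKT) points of the max-margin problem isometrically to KKT points for the wider network. The original proof follows backpropagation through the layers, once for each architecture, and assumes that backpropagation computes the Clarke subdifferential. Ours consists of one first-order expansion and a passage to the limit. It treats both architectures together, needs no chain rule assumption, and also gives the embedding of gradient flow trajectories and of their limit directions. The original statement contains an equality of subdifferentials that fails already for one ReLU neuron. We prove the inclusion on which the principle rests and determine exactly when, under the original assumption, the equality holds.
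\end{abstract}

\section{Introduction}

Training a homogeneous classifier by gradient flow is closely tied to margin maximization. Under suitable hypotheses, the parameters converge in direction to a KKT point of a minimum-norm problem with margin constraints \citep{lyu,ji}. It is therefore natural to ask which KKT points survive when the network is made wider.

\citet{zzl} answered this with the \textbf{KKT point embedding principle}. Replace a hidden neuron or channel by $r$ copies, and multiply the incoming and outgoing weights of copy $i$ by $c_i\ge0$, where $\sum_i c_i^2=1$. The resulting linear map $T$ is an isometry, leaves the network function unchanged, and takes KKT points to KKT points. Their proof compares the narrow network $\Phi$ with the wide network $\tilde\Phi$ through a forward induction and a five-step analysis of the backward pass. This is done for fully-connected networks and again for convolutional ones, under the assumption that the Clarke chain rule is exact.

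The layers can be left out of the argument. For almost every $\theta$,
\begin{equation}\label{eq:idea}
\tilde\Phi(T\theta+\xi)=\Phi(\theta+T^\top\xi)+o(\norm{\xi}),
\end{equation}
because the copies reach the rest of the network only through their sum, and the rest of the network is locally Lipschitz. Hence $\nabla\tilde\Phi(T\theta)=T\nabla\Phi(\theta)$ almost everywhere. Limits and convex combinations then carry this relation to the kinks.

Our contributions are as follows.
\begin{enumerate}
\item We prove the principle for neuron and channel splitting by a single argument (Theorems~\ref{thm:split} and~\ref{thm:main}). It covers every depth, every positively $1$-homogeneous activation and all coefficients $c_i\ge0$ with $\sum_ic_i^2=1$, and it drops the chain rule assumption. The whole proof is in Appendices~\ref{app:transfer}--\ref{app:main}.
\item We correct one clause of the original statement, which asserts the equality $\dc\tilde\Phi(T\theta)=T\dc\Phi(\theta)$ of Clarke subdifferentials at all points. This clause is false (Example~\ref{ex:kink}). The inclusion $\supseteq$ always holds and suffices for the principle. Under the original assumption, we prove the equality at exactly those points where it is true (Proposition~\ref{prop:equality}).
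\item We obtain the embedding of trajectories and $\omega$-limit sets by applying Theorem~\ref{thm:split} to the training loss (Theorems~\ref{thm:flow} and~\ref{thm:omega}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the setting. The static results are in Section~\ref{sec:static} and the dynamic ones in Section~\ref{sec:dynamic}. Section~\ref{sec:conclusion} closes with two questions.

\section{Related work}\label{sec:related}

\paragraph{Margin maximization and KKT embedding}
\citet{lyu} and \citet{ji} relate the limit directions of training to KKT points for a fixed homogeneous network. The comparison across widths that we reprove is due to \citet{zzl}, and we take the map $T$ and the formulation of the results from them. Our references to their theorem numbers follow the version that includes convolutional networks. We know of no other proof of their theorem for deep nonsmooth networks.

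\paragraph{Splitting in smooth networks}
That splitting a neuron preserves critical points of a smooth loss goes back to \citet{fukumizu}. It was developed further by \citet{zhang21} and \citet{simsek}, and recently by \citet{ding}. For equal coefficients, it can be read as a case of the principle of symmetric criticality \citep{palais}, applied to permutations of the copies. The closest precedent for our method is \citet[Sections~2.1--2.2]{liu}. They write the loss as an outer function of one neuron's output. Assuming bounded third derivatives, they show that moving the copies has the same first-order effect as moving the original neuron by their average displacement. Equation~\eqref{eq:idea} is a version of their observation. What we add is that the outer function only needs to be locally Lipschitz, and that the expansion at almost every point is enough to transport all Clarke subgradients.

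\paragraph{Nonsmooth stationarity}
At a kink, backpropagation can return a vector that is not a Clarke subgradient; see \citet{bolte}. For the ReLU $\sigma$, for instance, it assigns the interval $[0,2]$ to the identity function $\sigma(t)-\sigma(-t)$ at $t=0$. Exactness of the chain rule is thus a real restriction. The notion of stationarity also matters: \citet{wu} show that replicating a ReLU-like unit need not preserve directional stationarity. Like \citet{zzl}, we use Clarke's notion.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notations}
We write $[n]=\{1,\dots,n\}$ and use $\norm{\cdot}$ for the Euclidean norm. A linear map $T$ has transpose $T^\top$ and range $\im T$, and it acts on sets elementwise. Differentiability is meant in the sense of Fr\'echet.

\begin{definition}[Clarke subdifferential]\label{def:clarke}
For locally Lipschitz $f:\RR^m\to\RR$,
\[
\dc f(\theta)=\conv\Bigl\{\lim_{\nu\to\infty}\nabla f(\theta_\nu):\ \theta_\nu\to\theta,\ f\text{ differentiable at each }\theta_\nu\Bigr\}.
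\]
\end{definition}

We use two textbook facts. For completeness, Appendix~\ref{app:prelim} recalls how the second follows from the first.

\begin{fact}[Null sets]\label{fact:null}
\textup{(i)} A locally Lipschitz map between Euclidean spaces is differentiable almost everywhere (Rademacher's theorem). \textup{(ii)} The set $\dc f(\theta)$ is unchanged if the points $\theta_\nu$ in Definition~\ref{def:clarke} are required to avoid a given Lebesgue null set \citep[Theorem~2.5.1]{clarke}.
\end{fact}

\paragraph{Networks and data}
A \emph{homogeneous network} $\Phi(\theta;x)\in\RR$ is a composition of bias-free fully-connected or convolutional layers, with entrywise activations satisfying $\sigma(ct)=c\sigma(t)$ for $c\ge0$. The activation may vary from layer to layer. Each activation is linear on both half-lines, so $\Phi(\cdot\,;x)$ is locally Lipschitz. We omit $x$ when it is fixed. A dataset is a list $(x_k,y_k)_{k\in[n]}$ with $y_k\in\{\pm1\}$.

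\begin{definition}[KKT point]
Let $f,g_1,\dots,g_n$ be locally Lipschitz. We call $\theta$ a \emph{KKT point} of $\min\{f: g_k\le0,\ k\in[n]\}$, with multipliers $\lambda_k\ge0$, if
\[
0\in\dc f(\theta)+\sum_k\lambda_k\dc g_k(\theta),\qquad g_k(\theta)\le0,\qquad\lambda_kg_k(\theta)=0\qquad(k\in[n]).
\]
\end{definition}

\begin{definition}[Max-margin problem $P_\Phi$]
The problem $P_\Phi$ is the case $f(\theta)=\frac12\norm{\theta}^2$ and $g_k(\theta)=1-y_k\Phi(\theta;x_k)$. Definition~\ref{def:clarke} gives $\dc f(\theta)=\{\theta\}$ and $\dc g_k(\theta)=-y_k\dc\Phi(\theta;x_k)$.
\end{definition}

\paragraph{Gradient flow}
For a locally Lipschitz loss $\ell:\RR\to\RR$, such as any $C^1$ loss, put $\cL(\theta)=\sum_k\ell(y_k\Phi(\theta;x_k))$. A \emph{trajectory} of $\cL$ is a locally absolutely continuous curve with $\dot\theta(t)\in-\dc\cL(\theta(t))$ for almost every $t\ge0$. Tildes mark the corresponding objects for the wide network.

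\section{The embedding of KKT points: Static setting}\label{sec:static}

We begin with two statements about locally Lipschitz functions and then apply them to networks.

\subsection{A general framework}

The first statement is Theorem~4.2 of \citet{zzl}, with its equalities of subdifferentials weakened to inclusions.

\begin{theorem}[Transfer of KKT points]\label{thm:transfer}
Let $f,g_k,\tilde f,\tilde g_k$ be locally Lipschitz and let $T$ be linear. Let $\theta$ be a KKT point of $\min\{f:g_k\le0\}$ with multipliers $\lambda_k$. Suppose that, for some numbers $t_k>0$,
\[
\tilde g_k(T\theta)=g_k(\theta),\qquad T\dc f(\theta)\subseteq\dc\tilde f(T\theta),\qquad t_kT\dc g_k(\theta)\subseteq\dc\tilde g_k(T\theta)\qquad(k\in[n]).
\]
Then $T\theta$ is a KKT point of $\min\{\tilde f:\tilde g_k\le0\}$ with multipliers $\lambda_k/t_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:transfer}.
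\end{proof}

The work lies in verifying the last inclusion. From now on, fix $c_1,\dots,c_r\ge0$ with $\sum_ic_i^2=1$, divide the parameters into two blocks $\theta=(w,z)$, and set
\begin{equation}\label{eq:T}
T(w,z)=(w,c_1z,\dots,c_rz).
\end{equation}

\begin{definition}[Split pair]\label{def:pair}
Two real-valued functions $H,\tilde H$ form a \emph{split pair} if
\[
H(w,z)=F\bigl(w,\psi(w,z)\bigr),\qquad
\tilde H(w,z_1,\dots,z_r)=F\Bigl(w,\sum_{i=1}^r\psi(w,z_i)\Bigr),
\]
where $F$ and the vector-valued map $\psi$ are locally Lipschitz, and $\psi(w,cz)=c^2\psi(w,z)$ for all $c\ge0$.
\end{definition}

\begin{theorem}[Splitting transports subgradients]\label{thm:split}
The map $T$ is a linear isometry. For every split pair and every $\theta$,
\[
\tilde H(T\theta)=H(\theta)\qquad\text{and}\qquad T\dc H(\theta)\subseteq\dc\tilde H(T\theta).
\]
\end{theorem}
\begin{proof}
We establish \eqref{eq:idea} for $H,\tilde H$ wherever $H$ and $\psi$ are differentiable, and Fact~\ref{fact:null} lets us disregard the other points. The complete argument is in Appendix~\ref{app:split}.
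\end{proof}

\subsection{Application: neuron and channel splitting}

\begin{definition}[Splitting a unit]\label{def:unit}
A \emph{unit} is a neuron of a hidden fully-connected layer or an output channel of a hidden convolutional layer. Fix a unit of $\Phi$. Let $u$ collect its incoming weights or filters, let $v$ collect its outgoing ones, put $z=(u,v)$, and let $w$ collect all other parameters. The \emph{split network} $\tilde\Phi$ has $r$ units in its place, with independent parameters $z_1,\dots,z_r$. The \emph{splitting transformation} is the map \eqref{eq:T}.
\end{definition}

This covers Definitions~4.6 and~4.10 of \citet{zzl}. The next theorem is their Theorems~4.8 and~4.11, with the third clause corrected and without their chain rule assumption.

\begin{theorem}[KKT point embedding principle]\label{thm:main}
Let $\tilde\Phi$ be obtained from a homogeneous network $\Phi$ by splitting a neuron or a channel. Then, for all $\theta$ and $x$:
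\begin{enumerate}
\item $\norm{T\theta}=\norm{\theta}$;
\item $\tilde\Phi(T\theta;x)=\Phi(\theta;x)$;
\item $T\dc\Phi(\theta;x)\subseteq\dc\tilde\Phi(T\theta;x)$.
\end{enumerate}
For every dataset, $T$ maps each KKT point of $P_\Phi$ to a KKT point of $P_{\tilde\Phi}$ with the same multipliers.
\end{theorem}
\begin{proof}
The two networks form a split pair, in which $\psi$ is the unit's contribution to the next layer. See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Repeated splitting and pooling]
Each conclusion is stable under composition, so the theorem holds for any finite sequence of splittings. The proof is unchanged if the split channel passes through average or max pooling, or is flattened into a fully-connected layer, since $\psi$ remains locally Lipschitz and $2$-homogeneous in $z$.
\end{remark}

\subsection{The reverse inclusion}

This subsection concerns only the corrected clause and is not used elsewhere. At a kink, the copies of a unit can choose their slopes independently. In Example~\ref{ex:kink}, which satisfies all the hypotheses of \citet{zzl} for the static setting, $\dc\tilde\Phi(T\theta)$ is a square and $T\dc\Phi(\theta)$ is its diagonal. So clause~3 cannot be an equality in general.

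The example also bears on their Theorem~4.5. That theorem states that a linear map preserves KKT points for all datasets if and only if it preserves outputs and satisfies $\dc\tilde\Phi(T\theta;x)=\tau T\dc\Phi(\theta;x)$ for some $\tau=\tau(\theta,x)>0$. The ``if'' direction is contained in Theorem~\ref{thm:transfer}. The ``only if'' direction fails, because a square is not a multiple of a segment.

To say where the equality does hold, we make the chain rule assumption explicit. Fix $x$. A \emph{slope pattern} $s$ assigns a number to each scalar activation in the network. It is \emph{admissible} at $\theta$ if each number lies in $\dc\sigma(t)$, where $t$ is the corresponding pre-activation. Let $\Phi_s$ be the polynomial obtained by replacing each activation with multiplication by its number. For admissible $s$, the networks $\Phi_s$ and $\Phi$ have the same forward pass at $\theta$, and $\nabla\Phi_s(\theta)$ is the result of backpropagation with these slopes. We call backpropagation \emph{exact} at $\theta$ if
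\[
\dc\Phi(\theta)=\conv\{\nabla\Phi_s(\theta):s\text{ admissible at }\theta\}.
\]
This is what Assumption~A.3 of \citet{zzl} supplies in their proof.

\begin{proposition}[When equality holds]\label{prop:equality}
Suppose that backpropagation is exact for $\Phi$ at $\theta$ and for $\tilde\Phi$ at $T\theta$. Then
\[
T\dc\Phi(\theta)=\dc\tilde\Phi(T\theta)\cap\im T.
\]
Moreover, $T\dc\Phi(\theta)=\dc\tilde\Phi(T\theta)$ if and only if either just one $c_i$ is nonzero, or $\nabla_z\Phi_s(\theta)$ agrees on any two admissible patterns that differ only on the split unit. In particular, equality holds when no pre-activation of that unit is zero.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:equality}.
\end{proof}

\section{Consequences for training by gradient flow}\label{sec:dynamic}

Let $\Phi$, $\tilde\Phi$ and $T$ be as in Theorem~\ref{thm:main}. The two training losses form a split pair themselves, so the dynamic results need no sum rule or chain rule for subdifferentials.

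\begin{theorem}[Embedding of trajectories]\label{thm:flow}
If $\theta(t)$ is a trajectory of $\cL$, then $T\theta(t)$ is a trajectory of $\tilde\cL$. In particular, if $\tilde\cL$ has a unique trajectory $\eta(t)$ starting at $T\theta(0)$, then $\eta(t)=T\theta(t)$ for all $t\ge0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

This recovers Theorem~5.2 of \citet{zzl}, whose proof also assumes uniqueness. Example~\ref{ex:kink} shows that the second assertion needs it.

For a curve $\theta(t)$ that is nonzero for large $t$, put $\bar\theta(t)=\theta(t)/\norm{\theta(t)}$. Let $\omega(\bar\theta)$ be the set of limits of $\bar\theta(t_\nu)$ along sequences $t_\nu\to\infty$. The next statement recovers their Theorem~5.4 and Corollary~5.5.

\begin{theorem}[Embedding of limit directions]\label{thm:omega}
Let $\theta(t)$ be a trajectory that is nonzero for large $t$, and let $\eta(t)=T\theta(t)$. Then $\omega(\bar\eta)=T\omega(\bar\theta)$. If $\bar\theta(t)\to\theta^*$, then $\bar\eta(t)\to T\theta^*$.
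\end{theorem}
\begin{proof}
See Appendix~\ref{app:omega}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The KKT point embedding principle rests on three properties of a network: the contributions of the copies are added, each contribution is $2$-homogeneous in its own weights, and all maps involved are locally Lipschitz. One expansion then gives the static and dynamic statements for both architectures. Two questions remain.
\begin{itemize}
\item Without exact backpropagation, when does the KKT property of $T\theta$ imply that of $\theta$?
\item Equality of subdifferentials is not necessary for a linear map to preserve KKT points on every dataset. What is a usable necessary and sufficient condition?
\end{itemize}

\appendix

\section{Background and an example}\label{app:prelim}

\paragraph{The standard proof of Fact~\ref{fact:null}(ii)}
Let $E$ be a set of full measure on which $f$ is differentiable. Let $K\subseteq\dc f(\theta)$ be the nonempty compact convex set obtained from Definition~\ref{def:clarke} using only points of $E$. Fix a direction $d$ and a number $\beta>\max_{g\in K}\langle g,d\rangle$. Then $\langle\nabla f,d\rangle\le\beta$ on $E\cap U$ for some open ball $U$ around $\theta$. By Fubini's theorem and integration, $f(y+td)-f(y)\le\beta t$ for $t>0$ and segments $[y,y+td]\subset U$ on almost every line parallel to $d$. By continuity, this holds on every such line. Hence $\langle\nabla f,d\rangle\le\beta$ wherever $f$ is differentiable in $U$, and so $\langle g,d\rangle\le\beta$ for all $g\in\dc f(\theta)$. Separation gives $\dc f(\theta)\subseteq K$. \qed

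\begin{example}[One ReLU neuron]\label{ex:kink}
Let $\sigma(t)=\max(t,0)$ and $c_1=c_2=1/\sqrt2$, and consider
\[
\Phi(u,v;x)=v\sigma(ux),\qquad\tilde\Phi(u_1,v_1,u_2,v_2;x)=v_1\sigma(u_1x)+v_2\sigma(u_2x).
\]
Backpropagation is exact everywhere for both networks. For $x=0$ this is trivial, and for $x\ne0$ each vanishing pre-activation can be moved to either side of zero independently. At $x=1$ and $\theta=(0,1)$,
\[
T\dc\Phi(\theta)=\Bigl\{\tfrac1{\sqrt2}(s,0,s,0):s\in[0,1]\Bigr\},\qquad
\dc\tilde\Phi(T\theta)=\Bigl\{\tfrac1{\sqrt2}(s_1,0,s_2,0):s_1,s_2\in[0,1]\Bigr\}.
\]
So the inclusion in Theorem~\ref{thm:main} is strict here.

Now take the single sample $(x,y)=(1,1)$ and $\ell(q)=e^{-q}$. The constant curve $\theta(t)=(0,1)$ is a trajectory. So is the solution of $(\dot u,\dot v)=e^{-uv}(v,u)$ starting at $(0,1)$. The image of the latter under $T$ is a trajectory of $\tilde\cL$ that starts at $T\theta(0)$ and differs from $T\theta(t)$.
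\end{example}

\section{Proofs for Section~\ref{sec:static}}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Applying $T$ to the stationarity condition gives
\[
0\in T\dc f(\theta)+\sum_k\lambda_kT\dc g_k(\theta)\subseteq\dc\tilde f(T\theta)+\sum_k\frac{\lambda_k}{t_k}\dc\tilde g_k(T\theta).
\]
The other KKT conditions follow from $\tilde g_k(T\theta)=g_k(\theta)$ and $t_k>0$. \qed

\subsection{Proof of Theorem~\ref{thm:split}}\label{app:split}

We have $T^\top(a,b_1,\dots,b_r)=(a,\sum_ic_ib_i)$, so $T^\top T=I$ and $T$ is an isometry. Homogeneity gives $\sum_i\psi(w,c_iz)=\psi(w,z)$, so $\tilde H\circ T=H$.

Let $E$ be the set where both $H$ and $\psi$ are differentiable. It has full measure by Fact~\ref{fact:null}(i). Fix $\theta=(w,z)\in E$, and let $A$ and $B$ be the derivatives of $\psi$ at $\theta$ with respect to $w$ and $z$. As $\xi=(a,b_1,\dots,b_r)\to0$,
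\[
\psi(w+a,c_iz+b_i)=c_i^2\psi(\theta)+c_i^2Aa+c_iBb_i+o(\norm{\xi}).
\]
Indeed, by homogeneity the left side equals $c_i^2\psi(w+a,z+b_i/c_i)$ if $c_i>0$, and is $O(\norm{b_i}^2)$ if $c_i=0$. Summing over $i$ gives
\[
\sum_i\psi(w+a,c_iz+b_i)=\psi(\theta)+Aa+B\sum_ic_ib_i+o(\norm{\xi})=\psi(\theta+T^\top\xi)+o(\norm{\xi}).
\]
Apply $F(w+a,\cdot)$ to both ends. Since $F$ is Lipschitz near $(w,\psi(\theta))$,
\[
\tilde H(T\theta+\xi)=H(\theta+T^\top\xi)+o(\norm{\xi})=\tilde H(T\theta)+\langle T\nabla H(\theta),\xi\rangle+o(\norm{\xi}).
\]
Thus, for every $\theta\in E$, the function $\tilde H$ is differentiable at $T\theta$ with gradient $T\nabla H(\theta)$.

Now let $\theta$ be arbitrary, and suppose that $\theta_\nu\in E$, $\theta_\nu\to\theta$ and $\nabla H(\theta_\nu)\to g$. Then $T\theta_\nu\to T\theta$ and $\nabla\tilde H(T\theta_\nu)\to Tg$, so $Tg$ lies in the convex set $\dc\tilde H(T\theta)$. By Fact~\ref{fact:null}(ii), the convex hull of these vectors $g$ is $\dc H(\theta)$. Hence $T\dc H(\theta)\subseteq\dc\tilde H(T\theta)$. \qed

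\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $x$. The input $h(w)$ to the layer containing the unit does not depend on $z=(u,v)$. The pre-activation of the next layer is a sum with one term for each unit. The term of the chosen neuron or channel is, respectively,
\[
\psi(w,z)=v\,\sigma\bigl(u^\top h(w)\bigr)\qquad\text{or}\qquad
\psi(w,z)=\Bigl(v_p*\sigma\Bigl(\sum_qu_q*h_q(w)\Bigr)\Bigr)_p,
\]
where $*$ is convolution and $p,q$ index channels. In both cases $\psi(w,cz)=c^2\psi(w,z)$ for $c\ge0$.

Let $F(w,\cdot)$ add its argument to the terms of the other units and evaluate the rest of the network. Both $F$ and $\psi$ are compositions of locally Lipschitz maps. Splitting replaces $\psi(w,z)$ by $\sum_i\psi(w,z_i)$ and changes nothing else. So $\Phi(\cdot\,;x)$ and $\tilde\Phi(\cdot\,;x)$ form a split pair, and Theorem~\ref{thm:split} gives clauses 1--3. Finally, $T\dc f(\theta)=\{T\theta\}=\dc\tilde f(T\theta)$, so Theorem~\ref{thm:transfer} applies to $P_\Phi$ and $P_{\tilde\Phi}$ with all $t_k=1$. \qed

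\subsection{Proof of Proposition~\ref{prop:equality}}\label{app:equality}

Write a pattern for $\tilde\Phi$ as $\tilde s=(s',s_1,\dots,s_r)$, where $s_i$ belongs to copy $i$ and $s'$ to all other units. In passing from $\theta$ to $T\theta$, the pre-activations of copy $i$ are multiplied by $c_i$ and all others are unchanged. So if $\tilde s$ is admissible at $T\theta$, then $(s',s_i)$ is admissible at $\theta$ whenever $c_i>0$. For these indices, the $s_i$ range independently over all admissible slopes of the original unit.

Fix an admissible $\tilde s$. By convexity, $s=(s',\sum_ic_i^2s_i)$ is admissible at $\theta$. A unit's term is linear in its slopes, so $\tilde\Phi_{\tilde s}\circ T=\Phi_s$, and therefore $T^\top\nabla\tilde\Phi_{\tilde s}(T\theta)=\nabla\Phi_s(\theta)$. Exactness now gives $T^\top\dc\tilde\Phi(T\theta)\subseteq\dc\Phi(\theta)$. Thus $Tg\in\dc\tilde\Phi(T\theta)$ implies $g=T^\top Tg\in\dc\Phi(\theta)$. Together with clause~3 of Theorem~\ref{thm:main}, this proves the first assertion.

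It follows that full equality holds exactly when $\nabla\tilde\Phi_{\tilde s}(T\theta)\in\im T$ for every admissible $\tilde s$. With the slopes frozen, $\tilde\Phi_{\tilde s}=F_{s'}(w,\sum_i\psi_{s_i}(w,z_i))$ is a composition of polynomials. The inner sum equals $\psi(\theta)$ at $T\theta$, and $D_z\psi_{s_i}(w,c_iz)=c_iD_z\psi_{s_i}(w,z)$ because $\psi_{s_i}$ is bilinear in $(u,v)$. The ordinary chain rule gives
\[
\nabla_{z_i}\tilde\Phi_{\tilde s}(T\theta)=c_i\nabla_z\Phi_{(s',s_i)}(\theta),
\]
where both sides vanish if $c_i=0$. Hence $\nabla\tilde\Phi_{\tilde s}(T\theta)\in\im T$ if and only if the vectors $\nabla_z\Phi_{(s',s_i)}(\theta)$ with $c_i>0$ coincide. Since these $s_i$ vary independently, this is the stated criterion. If no pre-activation of the unit is zero, its admissible slopes are unique and the criterion holds. \qed

\section{Proofs for Section~\ref{sec:dynamic}}

\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

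Let $F_k,\psi_k$ be the maps of Appendix~\ref{app:main} for the input $x_k$. Then $\cL$ and $\tilde\cL$ form a split pair with
\[
\psi=(\psi_1,\dots,\psi_n),\qquad F(w,p_1,\dots,p_n)=\sum_k\ell\bigl(y_kF_k(w,p_k)\bigr).
\]
The curve $T\theta(t)$ is locally absolutely continuous. By Theorem~\ref{thm:split}, its derivative satisfies $T\dot\theta(t)\in-T\dc\cL(\theta(t))\subseteq-\dc\tilde\cL(T\theta(t))$ for almost every $t$. \qed

\subsection{Proof of Theorem~\ref{thm:omega}}\label{app:omega}

Since $T^\top T=I$, we have $\bar\eta(t)=T\bar\theta(t)$ and $\bar\theta(t)=T^\top\bar\eta(t)$. So along any sequence of times tending to infinity, one normalized curve converges if and only if the other does, and $T$ maps the limit of $\bar\theta$ to that of $\bar\eta$. Both assertions follow. \qed

\end{document}
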